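# Coupling Layers Are Denoisers: Stein Identities and Depth Rates for Normalizing Flows on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a coupling flow with random rotations, trained one layer at a time, normalizes its input. Known rates cover the part of the loss that comes from the mean and covariance. We treat every input of finite loss, without padding or smoothness assumptions. A coupling layer denoises erased coordinates, and an integration by parts along rotations turns its residual into a Stein discrepancy. The gain of one affine layer therefore controls a Wasserstein distance to the Gaussian.

For affine layers with the usual half split, the latent law converges almost surely in $W_2$, and a given $W_1$ accuracy is reached at a depth independent of the dimension $d$. Random split sizes give an averaged squared $W_2$ error of order $(D_0+1)(\log^2L/L+\log d/d)$ over $L$ layers, where $D_0$ is the initial loss. For monotone layers with harmonic split sizes, the expected Kullback–Leibler loss is exactly $(1-1/h_d)^LD_0$, where $h_d$ is the harmonic number. The resulting depth of order $\log d$ is optimal for layerwise training with random rotations. With the half split, the loss has no uniform rate.

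**Keywords:** normalizing flows, coupling layers, Stein discrepancies, transport inequalities, depth

## 1 Introduction

A normalizing flow maps data to a standard Gaussian through invertible layers. A *coupling layer* rotates its input, keeps some coordinates fixed, and transforms each remaining coordinate by a scalar map that depends on the fixed ones. The scalar map is affine in RealNVP (Dinh et al., 2017) and a flexible monotone function in spline flows (Durkan et al., 2019). Each layer can be evaluated and inverted in parallel, so depth measures the sequential cost of the model.

Draxler et al. (2022) split the training loss into a term determined by the mean and covariance and a remainder, the non-Gaussianity. They prove that layerwise training with random rotations removes the first term geometrically, and they leave the second open. Draxler et al. (2024) show that the improvement available to one affine layer vanishes only at the Gaussian. They do not bound the distance to the Gaussian when that improvement is merely small. This leaves the following question.

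> *On an arbitrary non-Gaussian input, does layerwise training of a coupling flow converge, and how does the required depth depend on the dimension?*

Our starting point is an idea of Wang (2026): the correlations available to a denoising loss are Stein discrepancies against a Gaussian baseline. There the corruption is additive noise, and the identity comes from Gaussian integration by parts. A coupling layer also solves a denoising problem, in which a random subspace is erased. No Gaussian noise is present, so we integrate by parts along a rotation instead.

### 1.1 Main results

Table 1 lists the results. Here $P_\ell$ is the latent law after $\ell$ layers and $\gamma=N(0,I_d)$. The loss is $D(P)=\mathrm{KL}(P\|\gamma)$, and $D_0=D(P_0)$.

**Table 1.** Guarantees for layerwise training with Haar rotations. A bar denotes the expectation averaged over layers $\ell<L$. Upper bounds assume only $D_0<\infty$, and constants are absolute.

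| Layer | Split sizes | Guarantee | Result |
|---|---|---|---|
| Affine | any in $[1,d-1]$ | $W_2(P_\ell,\gamma)\to0$ almost surely | Thm. 4.1 |
| Affine | half | $\overline{W_2^2}\le12D_0/L$ for random $d/2$-dimensional marginals | Thm. 4.1 |
| Affine | half | $\overline{W_1}\le\varepsilon$ at a depth depending only on $D_0,\varepsilon$ | Thm. 4.1 |
| Affine | spread | $\overline{W_2^2}\lesssim(D_0+1)\min\{\frac{\log^2L}L+\frac{\log d}d,\ L^{-1/22}\}$ | Thm. 4.3 |
| Monotone | harmonic | $\mathbb E D(P_L)=(1-1/h_d)^LD_0$ | Thm. 5.1 |
| Either | any, even adaptive | halving the loss can require $h_d/2$ layers | Thm. 5.2 |
| Either | half | no uniform rate for $D(P_L)/D_0$ or $W_1^2/(D_0+1)$ | Thm. 6.1 |

**Contributions.** The main tool is a planar inequality. The conditional mean and variance of one randomly rotated coordinate given the other control the distance of that other coordinate to the Gaussian (Theorem 3.2). Applying it one coordinate at a time gives a transport inequality for random marginals that involves only conditional means and variances (Theorem 3.3). These are the quantities that an affine layer removes from the loss. Gains sum to at most $D_0$, which gives the rates of Section 4.

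For monotone layers we determine the worst-case depth needed to halve the loss, up to a constant factor (Section 5). Section 6 shows that varying the split size is necessary for both the likelihood rate and the fast transport rate.

### 1.2 Related work

**Rates for layerwise training.** The closest work is Draxler et al. (2022, 2024), described above. The optimal single affine layer was computed by Draxler et al. (2020). Draxler et al. (2023) compare coupling flows with Gaussianization on Gaussian inputs. We know of no earlier rate for the non-Gaussian part in this architecture.

**Universality.** Teshima et al. (2020) prove weak universality. Koehler et al. (2021) approximate in $W_2$ with three ill-conditioned affine layers, and Lee et al. (2021) obtain well-conditioned flows for padded log-concave laws. These are existence results and do not analyse a training rule. Papamakarios et al. (2021) note that $d$ coupling layers reproduce an autoregressive flow.

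**Stein's method and Gaussian characterizations.** Conditional moments under rotations characterize spherical and Gaussian laws (Eaton, 1986; Bryc, 1995). Theorem 3.3 is a stability version of these characterizations. Ledoux et al. (2015) bound $W_2$ by a Stein kernel. We prove directly a square-root variant, related to estimates of Fathi and Mikulincer (2022), and tensorize it as in Talagrand (1996). From Wang (2026) we take the Stein reading of denoising and the practice of inverting a corruption on polynomials to reach moments. No theorem of that paper is assumed.

**Masked prediction.** Writing a likelihood as a weighted average of masked prediction losses is due to Uria et al. (2014); see also Hoogeboom et al. (2022). Theorem 5.1 applies that identity to the gain of a layer, where it can be iterated. Monotonicity of the averaged conditional entropies goes back to Han (1978).

## 2 Setting, layers and schedules

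### 2.1 Layers and their gains

Throughout, $d\ge2$ and $D_0<\infty$, so $P_0$ has a density and finite second moments. The letters $C,c$ denote absolute positive constants.

Let $X\sim P$, let $\Theta=(\theta_1,\dots,\theta_d)$ be an orthonormal frame, and put $Y_i=\langle\theta_i,X\rangle$. A layer of *size* $a$ keeps the $m=d-a$ *passive* coordinates $Y_{1:m}$. For each *active* index $i>m$, let $\nu_i$ be the conditional law of $Y_i$ given $Y_{1:m}$, with mean $\mu_i$, variance $\sigma_i^2$ and distribution function $F_i$. The layer replaces $Y_i$ by
$$
\frac{Y_i-\mu_i}{\sigma_i}\quad\text{(affine layer)}\qquad\text{or}\qquad\Phi^{-1}(F_i(Y_i))\quad\text{(monotone layer)},
$$
where $\Phi$ is the standard normal distribution function. It then returns to the original basis. These are the loss-minimizing layers of each type when the dependence on $Y_{1:m}$ is unrestricted.

Iterating with independent Haar frames gives $X_\ell\sim P_\ell$. The laws $P_\ell$ are random, since they depend on the frames and sizes. The *gain* of layer $\ell$ is $g_\ell=D(P_\ell)-D(P_{\ell+1})$. If $Q_L$ is the law generated by passing $\gamma$ backwards through the first $L$ layers, then $\mathrm{KL}(P_0\|Q_L)=D(P_L)$.

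For $0\le m<d$, let $\nu,\mu,\sigma$ refer to $Y_{m+1}$ given $Y_{1:m}$. With $\gamma_m=N(0,I_m)$ and expectations that include a Haar frame, define
$$
I_m(P)=\mathbb E\,\mathrm{KL}(\nu\|\gamma_1),\qquad J_m(P)=\mathbb E[\mu^2+(\sigma-1)^2],\qquad M_m(P)=\mathbb E\,W_2^2\bigl(\mathrm{law}(Y_{1:m}\mid\Theta),\gamma_m\bigr).
$$

**Lemma 2.1 (Gains).**

1. For a fixed frame, the affine gain is $\frac12\sum_{i>m}\mathbb E[\mu_i^2+\sigma_i^2-1-\log\sigma_i^2]$. It is at most the monotone gain, which is $\sum_{i>m}\mathbb E\,\mathrm{KL}(\nu_i\|\gamma_1)$.
2. For either type and fixed frames, $\mathbb E|X_{\ell+1}-X_\ell|^2\le2g_\ell$.
3. Averaged over the frame, the monotone gain is $aI_{d-a}$ and the affine gain is at least $\frac12aJ_{d-a}$.
4. Both $I_m$ and $J_m$ are nondecreasing in $m$, and $\sum_{m<d}I_m=D(P)$.

### 2.2 Schedules

Except in Theorem 5.2, the sizes are chosen independently of the frames and of the input. Write $h_d=\sum_{a\le d}1/a$. We use three schedules.

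- *Half split:* $d$ is even and $a=d/2$ in every layer.
- *Spread:* sizes are independent, with $\Pr(a)\propto1/(a\log^2(ed/a))$ for $1\le a\le d-1$.
- *Harmonic:* sizes are independent, with $\Pr(a)=1/(ah_d)$ for $1\le a\le d$.

## 3 Erasure and rotation: coupling residuals are Stein discrepancies

### 3.1 The planar identity

Let $Z\in\mathbb R^2$ have a density and finite second moments, and put
$$
Y_t=Z_1\cos t+Z_2\sin t,\qquad \dot Y_t=-Z_1\sin t+Z_2\cos t .
$$
A layer at angle $t$ observes $Y_t$ and predicts the erased coordinate $\dot Y_t$. The Gaussian baseline predicts mean zero and second moment one, so its residuals are $\dot Y_t$ and $\dot Y_t^2-1$.

**Lemma 3.1 (Rotation identity).** Let $\varphi\in C_c^\infty(\mathbb R)$. For every $t$,
$$\mathbb E[\dot Y_t\varphi'(Y_t)]=\frac{d}{dt}\mathbb E\varphi(Y_t).$$
If $t$ is uniform on $[0,2\pi)$ and independent of $Z$, then
$$\mathbb E[(\dot Y_t^2-1)\varphi'(Y_t)]=-\mathbb E[\varphi'(Y_t)-Y_t\varphi(Y_t)].$$

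The first residual is the velocity at which the marginal changes with the angle. The second measures the Stein discrepancy of the angle-averaged marginal. If both are hard to predict, the marginals are close to one another and their average is close to Gaussian.

**Theorem 3.2 (Planar inequality).** Let $\mu_t,\sigma_t^2$ be the conditional mean and variance of $\dot Y_t$ given $Y_t$ at a fixed angle $t$. Averaging over a uniform angle,
$$\mathbb E\,W_2^2\bigl(\mathrm{law}(Y_t\mid t),\gamma_1\bigr)\le6\,\mathbb E[\mu_t^2+(\sigma_t-1)^2].$$

### 3.2 From planes to subspaces

**Theorem 3.3 (Transport from two conditional moments).** If $D(P)<\infty$ and $1\le m\le d-1$, then
$$M_m(P)\le6\sum_{i=1}^mJ_i(P)\le6mJ_m(P).$$

For the half split, $M_{d/2}(P)$ is thus at most twelve times the expected gain of one affine layer, in every dimension.

## 4 Affine layers converge at dimension-free rates

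The results of this section use only that each layer lowers the loss by at least the affine gain. They therefore also cover monotone layers and optimized rotations.

### 4.1 The half split

**Theorem 4.1 (Convergence of the standard architecture).**

1. For any schedule with sizes in $[1,d-1]$, $W_2(P_\ell,\gamma)\to0$ almost surely.
2. For the half split, $\sum_{\ell\ge0}\mathbb E M_{d/2}(P_\ell)\le12D_0$.
3. For the half split and $\varepsilon\in(0,1)$,
$$\frac1L\sum_{\ell<L}\mathbb E W_1(P_\ell,\gamma)\le\varepsilon\qquad\text{whenever}\qquad L\ge\exp\exp\bigl(C(D_0+1)^4\varepsilon^{-6}\bigr).$$

Part 3 passes from marginals to the full law by inverting the erasure on polynomials.

**Lemma 4.2 (Half-dimensional marginals suffice).** Let $m\ge d/2$, $\varepsilon\in(0,1)$ and $D(P)+1\le B$. If $M_m(P)\le\exp(-\exp(CB^4\varepsilon^{-6}))$, then $W_1(P,\gamma)\le\varepsilon$.

### 4.2 Spread sizes

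Small layers condition on almost all coordinates and detect structure that the half split misses.

**Theorem 4.3 (Fast rate).** For the spread schedule and $L\ge2$,
$$\frac1L\sum_{\ell<L}\mathbb E W_2^2(P_\ell,\gamma)\le C(D_0+1)\min\Bigl\{\frac{\log^2L}{L}+\frac{\log d}{d},\ L^{-1/22}\Bigr\}.$$

The bound is linear in the initial loss. When $D_0$ is proportional to $d$, a fixed error per coordinate is still reached at a depth independent of $d$.

The two terms of the minimum come from two lemmas. Let $K_m$ be the Markov kernel that draws a Haar frame, keeps $Y_{1:m}$, and replaces the other coordinates by independent standard Gaussians. Convexity of $W_2^2$ under mixtures gives
$$W_2^2(PK_m,\gamma)\le M_m(P).\tag{4.1}$$

**Lemma 4.4 (Refilling a small subspace moves the law little).** For $a=d-m\ge1$,
$$W_2^2(P,PK_m)\le C(D(P)+1)\frac{a+\log d}{d}.$$

**Lemma 4.5 (Hyperplane marginals).** If $M_{d-1}(P)=\eta^2$, then $W_2^2(P,\gamma)\le Cd^2(\eta^{2/7}+\eta^2)$.

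## 5 Monotone layers pay $\log d$ for the likelihood

A monotone layer uses the whole conditional law of each erased coordinate. Under the harmonic schedule, its expected gain is a fixed fraction of the loss.

**Theorem 5.1 (Exact geometric rate).** For monotone layers with the harmonic schedule and every $P_0$ of finite loss,
$$\mathbb E\,\mathrm{KL}(P_0\|Q_L)=\Bigl(1-\frac1{h_d}\Bigr)^LD_0 .$$
The same holds with uniform coordinate permutations in place of Haar frames. If each layer falls short of the optimal gain by at most $\delta$ in expectation, the right side plus $h_d\delta$ is an upper bound.

**Theorem 5.2 (The logarithm is necessary).** Let $P_0=N(0,\mathrm{diag}(s,s^{1/2},\dots,s^{1/d}))$. Use Haar frames and layers of either type. Allow each active set to be chosen after seeing the frame and the current law. Then, for fixed $d$ and $L$,
$$\liminf_{s\to0}\frac{\mathbb E D(P_L)}{D_0}\ge1-\frac L{h_d}.$$

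The factor $1-1/h_d$ is therefore the best uniform contraction for one layer. The least depth that halves the expected loss for every input lies between $h_d/2$ and $\lceil h_d\log2\rceil$.

## 6 The half split has no uniform rate

**Theorem 6.1 (Slow inputs).** Fix $L$ and use layers of either type.

1. Fix $d$ and suppose every size is at least two. Let $dP_0/d\gamma=1+\frac12\sin(\lambda x_1)$. As $\lambda\to\infty$, $D_0$ tends to a positive constant and $\mathbb E D(P_L)/D_0\to1$.
2. For the half split, there are a dimension $d$ and a Gaussian mixture $P_0$ such that $\mathbb E W_1(P_\ell,\gamma)\ge\frac16\sqrt{D_0+1}$ for all $\ell\le L$.

In part 1 the mean and covariance tend to those of $\gamma$, so the remaining loss is non-Gaussianity. For $d\ge4$, the geometric rate of Draxler et al. (2022) thus does not extend to non-Gaussianity under the half split, even for densities within a factor two of the Gaussian. Part 2 shows that Theorem 4.3 fails for the half split.

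## 7 Discussion

Layerwise training with affine layers converges in Wasserstein distance at dimension-free rates. Monotone layers remove the likelihood loss geometrically, at an optimal logarithmic cost in dimension. Rates proportional to the initial loss require a departure from the customary half split.

The analysis is at the population level, with unrestricted conditioners. We do not bound their size, Lipschitz constants or sample cost. The affine results concern the latent law, and their rates are averaged over layers. Only Theorem 5.1 controls the generated law. We do not claim that the exponent $1/22$ or the double exponential in Theorem 4.1 is sharp. The lower bounds do not cover joint training or learned rotations.

## Guide to the appendices

Appendix A proves the static inequalities, Appendix B the transport rates, and Appendix C the likelihood rate and lower bounds. We use the following standard facts.

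- **(F1) Entropy inequality.** $\mathbb E_P\varphi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\varphi$. In particular, $P(E)\le(\mathrm{KL}(P\|Q)+1)/\log(1/Q(E))$.
- **(F2) Transport and entropy.** $W_2^2(P,\gamma)\le2D(P)$ (Talagrand, 1996), and $D$ is convex along $W_2$ geodesics (McCann, 1997).
- **(F3) Speed of a curve of laws.** If a square-integrable process has $C^1$ paths and square-integrable velocity, then $W_2(\mathrm{law}X_s,\mathrm{law}X_t)\le\int_s^t\|\mathbb E[\dot X_r\mid X_r]\|_{L^2}\,dr$ (Ambrosio et al., 2008, Theorem 8.3.1).
- **(F4) Gaussian smoothing.** The Ornstein–Uhlenbeck semigroup $U_t$ multiplies the degree-$j$ Hermite chaos by $e^{-jt}$ and does not increase $D$. It satisfies $W_2^2(P,PU_t)\le tD(P)$, since its squared speed is at most the rate of decrease of $D$ (Otto and Villani, 2000). A polynomial of degree $n$ has $\|q\|_{L^4(\gamma)}\le3^{n/2}\|q\|_{L^2(\gamma)}$ (O'Donnell, 2014).
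- **(F5) Mixtures and weighted variation.** $W_2^2$ is convex under mixtures, and $W_2^2(P,Q)\le2\int|x|^2\,d|P-Q|$ (Villani, 2009, Theorems 4.8 and 6.15).

## Appendix A. Proofs for Sections 2 and 3

> **Roadmap.** The gain formulas are changes of variables. For the planar inequality we compare each marginal with the angle average, then compare that average with the Gaussian. Conditioning extends the bound to subspaces.

### A.1 Proof of Lemma 2.1 (gains)

Let $\hat\nu_i=N(\mu_i,\sigma_i^2)$ for an affine layer and $\hat\nu_i=\nu_i$ for a monotone layer. Where the conditional law is undefined, take $\hat\nu_i=\gamma_1$. Let $R$ have standard Gaussian passive coordinates and conditionally independent active coordinates with laws $\hat\nu_i$.

The layer maps $R$ to $\gamma$ and is injective on a set of full $R$-measure. Also $P\ll R$. The new loss is therefore
$$\mathrm{KL}(P\|R)=D(P)-\sum_{i>m}\mathbb E\log\frac{d\hat\nu_i}{d\gamma_1}(Y_i).$$
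This gives both formulas in part 1. Their difference is $\sum_i\mathbb E\,\mathrm{KL}(\nu_i\|N(\mu_i,\sigma_i^2))\ge0$.

An affine layer moves coordinate $i$ by $\mu_i^2+(\sigma_i-1)^2$ in conditional mean square, and $(\sigma-1)^2\le\sigma^2-1-\log\sigma^2$. A monotone layer moves it by $W_2^2(\nu_i,\gamma_1)\le2\mathrm{KL}(\nu_i\|\gamma_1)$. This proves part 2. Part 3 follows because the frame vectors are exchangeable.

For part 4, exchangeability lets us use $Y_d$ as the predicted coordinate for every $m$. Further conditioning increases $I_m$ by convexity of relative entropy. It decreases $\mathbb E\sigma$, by the law of total variance and Jensen's inequality, and $J_m=\mathbb EY_d^2+1-2\mathbb E\sigma$. The formula for $\sum I_m$ is the chain rule. ∎

### A.2 Proof of Lemma 3.1 (rotation identity)

The first identity is differentiation under the expectation. Since $\ddot Y_t=-Y_t$,
$$\frac d{dt}\bigl[\dot Y_t\varphi(Y_t)\bigr]=\dot Y_t^2\varphi'(Y_t)-Y_t\varphi(Y_t).$$
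The left side integrates to zero over a period, which gives the second identity. ∎

### A.3 Proof of Theorem 3.2 (planar inequality)

Write $\rho_t$ for the law of $Y_t$ at angle $t$, $\bar\rho$ for its average over $t$, and $J=\mathbb E[\mu_t^2+(\sigma_t-1)^2]$.

**Step 1: the marginals are close to their average.** Let $q_t\in L^2(0,1)$ be the quantile function of $\rho_t$, so that $W_2(\rho_t,\rho_{t'})=\|q_t-q_{t'}\|$. By (F3), the periodic curve $q_t$ is absolutely continuous, with speed at most $\|\mu_t\|_{L^2}$. For independent uniform angles $t,t'$, (F5) and Wirtinger's inequality give
$$\mathbb E W_2^2(\rho_t,\bar\rho)\le\mathbb E\|q_t-q_{t'}\|^2=2\mathbb E\|q_t-\mathbb Eq_t\|^2\le2\mathbb E\mu_t^2\le2J.$$

**Step 2: the average is close to Gaussian.** With $t$ uniform, the pair $(Y,\dot Y)=(Y_t,\dot Y_t)$ has the law of $(R\cos\omega,R\sin\omega)$. Here $R=|Z|$ is atomless and $\omega$ is an independent uniform angle.

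Let $R^*\le\infty$ be the essential supremum of $R$. The density of $Y$ is positive on $(-R^*,R^*)$ and vanishes outside. Hence the increasing map $T$ with $G=T(Y)\sim\gamma_1$ is odd and locally absolutely continuous on that interval, with $0<T'<\infty$ almost everywhere.

Put $\tau(Y)=\mathbb E[\dot Y^2\mid Y]$. Integrating by parts on each circle of radius $R<R^*$, as in Lemma 3.1, gives
$$\mathbb E[YG]=\mathbb E[\tau(Y)T'(Y)].$$
Both integrands are nonnegative, so averaging over $R$ is justified. Gaussian integration by parts for the increasing function $T^{-1}$ gives
$$\mathbb E[YG]\ge\mathbb E\,(T^{-1})'(G)=\mathbb E[1/T'(Y)].$$
Averaging these two relations and using the arithmetic–geometric mean inequality yields $\mathbb E[YG]\ge\mathbb E\sqrt\tau$. Since $\mathbb EY^2=\mathbb E\tau$,
$$W_2^2(\bar\rho,\gamma_1)\le\mathbb E(Y-G)^2\le\mathbb E(\sqrt\tau-1)^2.$$

Now $\tau(Y)=\mathbb E[\mu_t^2+\sigma_t^2\mid Y]$, and $x\mapsto(\sqrt x-1)^2$ is convex. The right side is thus at most $\mathbb E(\sqrt{\mu_t^2+\sigma_t^2}-1)^2$. This is at most $J$, by the triangle inequality for the vectors $(\mu_t,\sigma_t)$ and $(0,1)$.

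**Step 3: conclusion.** The triangle and Minkowski inequalities give the constant $(1+\sqrt2)^2<6$. ∎

### A.4 Proof of Theorem 3.3 (transport from two conditional moments)

Fix the frame. Transport each $Y_i$ monotonically to $\gamma_1$, conditionally on $Y_{1:i-1}$. The images are independent standard Gaussians, so
$$W_2^2(\mathrm{law}(Y_{1:m}),\gamma_m)\le\sum_{i=1}^m\mathbb E\,W_2^2\bigl(\mathrm{law}(Y_i\mid Y_{1:i-1}),\gamma_1\bigr).$$
Rotating $(\theta_i,\theta_{i+1})$ by an independent uniform angle preserves Haar measure and leaves $Y_{1:i-1}$ unchanged. Apply Theorem 3.2 to the conditional law of $(Y_i,Y_{i+1})$ given $Y_{1:i-1}$. After averaging over the frame, the $i$-th term is at most $6J_i$. The second inequality is Lemma 2.1(4). ∎

## Appendix B. Proofs for Section 4

> **Roadmap.** Each of the three lemmas passes from marginals to the full law. The theorems combine them with Theorem 3.3 and $\sum_\ell g_\ell\le D_0$.

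### B.1 Proof of Lemma 4.2 (half-dimensional marginals)

Suppose $M_m(P)\le\eta^2$ for a small $\eta>0$. Norms of functions are in $L^2(\gamma)$.

**Step 1: erasure is invertible on polynomials.** The operator $K_m$ is an average of conditional expectations under $\gamma$. It is self-adjoint and preserves each Hermite chaos. We claim that $\langle q,K_mq\rangle\ge17^{-j}\|q\|^2$ on the chaos of degree $j$.

If $d\ge4j$, expand $q$ in the Hermite basis of the frame and permute the frame at random. Each basis element involves at most $j$ coordinates. They are all passive with probability at least $((m-j)/d)^j\ge4^{-j}$.

If $d<4j$, condition on $Y_1$ alone. Let $A$ be the symmetric coefficient tensor of $q$, normalized so that $\|A\|_F=\|q\|$. For $G\sim\gamma$,
$$\langle q,K_mq\rangle\ge\mathbb E\langle A,\theta_1^{\otimes j}\rangle^2=\frac{\mathbb E\langle A,G^{\otimes j}\rangle^2}{\mathbb E|G|^{2j}}\ge\frac{j!\,\|q\|^2}{(d+2j)^j}\ge(6e)^{-j}\|q\|^2.$$
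Here the numerator is bounded below by its top chaos. This proves the claim. Hence $\mathcal T=K_mU_1$ has an inverse of norm at most $47^j$ on polynomials of degree at most $j$.

**Step 2: truncated moments are nearly Gaussian.** Let $X\sim P$, and let $X'$ be one step of $\mathcal T$ from $X$. By (4.1) and convexity of relative entropy, $D(P\mathcal T)\le\eta^2/(2(e^2-1))$. By Pinsker's inequality, we may couple $X'$ with $G\sim\gamma$ so that $\Pr(X'\ne G)\le\eta$.

Let $q$ have degree at most $n$ and $\|q\|\le1$. For $r\in\{q,q^2\}$ put $\tilde r=\mathcal T^{-1}r$. By Step 1 and (F4), $\|\tilde r\|\le b:=7000^n$. Define
$$E=\{x:\ \mathcal T(\tilde r^2)(x)\le b^2/\sqrt\eta\ \text{ for both }r\}.$$
Then $\gamma(E^c)\le2\sqrt\eta$, so (F1) gives $P(E^c)\le p:=B/\log(1/(2\sqrt\eta))$.

We have $\mathbb E_P[r1_E]=\mathbb E[\tilde r(X')1_E(X)]$ and $\mathbb E_\gamma r=\mathbb E\tilde r(G)$. Cauchy–Schwarz on the events $\{X'\ne G\}$ and $\{X\notin E\}$ gives
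$$|\mathbb E_P[r1_E]-\mathbb E_\gamma r|\le e_0:=2b\eta^{1/4}+b\sqrt p.\tag{B.1}$$

**Step 3: smoothed test functions.** Set
$$t=\frac{\varepsilon^2}{4B},\qquad n=\lceil240^2B^4\varepsilon^{-6}\rceil,\qquad\zeta=\sqrt{\frac B{nt}}<1.$$
The hypothesis of the lemma, with $C$ large, lets us choose $\eta$ so that $e_0\le\zeta$.

Let $|\psi|\le1$ and $u=U_t\psi$. Let $q$ be the projection of $u$ onto degrees at most $n$, so that $\|u-q\|\le e^{-nt}$. The set where $|u-q|>e^{-nt/2}$ has $\gamma$-measure at most $e^{-nt}$, and hence $P$-measure at most $\zeta^2$. By (B.1), $\mathbb E_P[q^21_E]\le2$. Therefore
$$|\mathbb E_Pu-\mathbb E_\gamma u|\le e_0+p+\mathbb E_P[|u-q|1_E]\le e_0+p+e^{-nt/2}+(1+\sqrt2)\zeta\le6\zeta.$$
Thus $\|PU_t-\gamma\|_{L^1}\le6\zeta$.

**Step 4: Lipschitz test functions.** If $\psi$ is 1-Lipschitz with $\mathbb E_\gamma\psi=0$, Gaussian concentration gives $\mathbb E_\gamma e^{\psi^2/4}\le\sqrt2$ and $\mathbb E_\gamma\psi^2\le1$. By (F1), $\mathbb E_{PU_t}\psi^2\le4B$. Cauchy–Schwarz now gives
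$$W_1^2(PU_t,\gamma)\le5B\cdot6\zeta\le\varepsilon^2/4.$$
Finally, $W_1(P,PU_t)\le\varepsilon/2$ by (F4). ∎

### B.2 Proof of Theorem 4.1 (convergence of the standard architecture)

**Part 1.** By Lemma 2.1 and Theorem 3.3, the conditional expected gain of layer $\ell$ is at least $J_1(P_\ell)/2\ge M_1(P_\ell)/12$. Hence $\sum_\ell M_1(P_\ell)<\infty$ almost surely.

On this event $\int|x|^2dP_\ell\to d$, so the sequence is tight. By Fatou's lemma and lower semicontinuity, each weak limit has $M_1=0$. It therefore equals $\gamma$ by the Cramér–Wold theorem. Weak convergence together with convergence of second moments is convergence in $W_2$.

**Part 2.** The conditional expected gain is at least $(d/4)J_{d/2}(P_\ell)\ge M_{d/2}(P_\ell)/12$. Sum over $\ell$.

**Part 3.** Let $\eta^2$ be the threshold of Lemma 4.2 for $B=D_0+1$ and accuracy $\varepsilon/2$. By part 2, the expected fraction of layers $\ell<L$ with $M_{d/2}(P_\ell)>\eta^2$ is at most $12D_0/(L\eta^2)$. For these layers use $W_1\le\sqrt{2D_0}$, and for the others use the lemma. ∎

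### B.3 Proof of Lemma 4.4 (refilling)

Put $B=D(P)+1$, and let $\Pi$ be the projection onto the active subspace.

**Step 1: an interpolation.** Given the frame and the passive coordinates, transport the active block optimally to a vector $G\sim\gamma_a$. Let $v\in\mathrm{range}(\Pi)$ be the displacement and put $X_s=X+sv$. Then $X_1\sim PK_m$. Applying (F2) to the conditional laws gives
$$\mathbb E|v|^2\le2B,\qquad D(\mathrm{law}(X_s\mid\Theta))\le D(P).$$

Fix $s\in[0,1]$. Let $b(x)=\mathbb E[v\mid X_s=x]$, where the frame is averaged out. Let $e(x)$ be a unit vector along $b(x)$, and set $\xi=d\,|\Pi e(X_s)|^2\in[0,d]$. Since $|b(X_s)|=\mathbb E[\langle\Pi e(X_s),v\rangle\mid X_s]$,
$$\mathbb E|b(X_s)|^2\le\frac1d\,\mathbb E[\xi|v|^2].$$
By (F3), it suffices to show that $\mathbb E[\xi|v|^2]\le CB(a+\log d)$.

**Step 2: tail bounds.** For a fixed unit vector $e$, multiplying $|\Pi e|^2$ by an independent $\chi_d^2$ gives a $\chi_a^2$. By Jensen's inequality, $d|\Pi e|^2$ is therefore dominated by $\chi_a^2$ in convex order. Also $\mathbb Ee^{\chi_a^2/4}\le e^{a/2}$.

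It follows that $\mathbb Ee^{(\xi-2a)_+/4}\le2$ under the reference law in which $X_s\sim\gamma$ is independent of the frame. The true joint law has relative entropy at most $D(P)$ from that reference. Applying (F1) to $\xi$, and in the same way to $|X|^2$, gives
$$\mathbb E(\xi-2a)_+\le4B,\qquad\mathbb E(|X|^2-2d)_+\le4B.$$

Put $r=2a+4\log d$, so that $\mathbb E(\chi_a^2-r)_+\le4/d$. The variable $\beta=|\Pi X|^2/|X|^2$ is independent of $X$ and has mean $a/d$. Moreover,
$$|v|^2\le2|\Pi X|^2+2|G|^2\le4d\beta+2|G|^2+2\beta(|X|^2-2d)_+.$$
Hence $\mathbb E(|v|^2-6r)_+\le(24+8aB)/d$.

**Step 3: conclusion.** Since $\xi\le d$,
$$\xi|v|^2\le2a|v|^2+6r(\xi-2a)_++d(|v|^2-6r)_+.$$
The expectation is at most $12aB+24rB+24\le CB(a+\log d)$. ∎

### B.4 Proof of Lemma 4.5 (hyperplane marginals)

Let $k_\delta$ be the density of $N(0,\delta I)$ with $0<\delta\le1$, and put $w=(P-\gamma)*k_\delta$. Let $w_\theta$ be the marginal of $w$ on $\theta^\perp$, and let $\Lambda=(-\Delta)^{1/2}$ on that hyperplane.

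**Step 1: inversion.** Fourier inversion in polar coordinates gives the classical X-ray formula (Natterer, 1986)
$$w(x)=\frac{|\mathbb S^{d-1}|}{2\pi|\mathbb S^{d-2}|}\,\mathbb E_\theta\bigl[(\Lambda w_\theta)(x-\langle\theta,x\rangle\theta)\bigr].$$
The prefactor is at most $1/2$. Hence $\int_{|x|\le R}|w|\le R\,\mathbb E_\theta\|\Lambda w_\theta\|_1$.

On $\theta^\perp$ we have $\Lambda k_1=(2\pi)^{-1/2}\int_0^\infty(k_1-k_{1+s})s^{-3/2}ds$. Pinsker's inequality gives $\|k_1-k_{1+s}\|_1\le\min(2,\sqrt d\,s)$, so $\|\Lambda k_1\|_1\le C\sqrt d$. By scaling, every unit vector $e\in\theta^\perp$ satisfies
$$\|\partial_e\Lambda k_\delta\|_1\le\|\partial_ek_{\delta/2}\|_1\|\Lambda k_{\delta/2}\|_1\le C\sqrt d/\delta.$$
Coupling the marginals of $P$ and $\gamma$ optimally now gives $\mathbb E_\theta\|\Lambda w_\theta\|_1\le C\sqrt d\,\eta/\delta$.

**Step 2: tails.** The second moments of the marginals give $|\int|x|^2w|\le C(\sqrt d\,\eta+\eta^2)$. We have $|w|=w+2w_-$, and $w_-$ is at most the density of $\gamma*k_\delta$. The latter has fourth moment at most $Cd^2$. Smoothing moves each law by at most $\sqrt{d\delta}$ in $W_2$. Thus (F5) yields
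$$W_2^2(P,\gamma)\le C\Bigl(d\delta+\frac{\sqrt d\,R^3\eta}{\delta}+\frac{d^2}{R^2}+\sqrt d\,\eta+\eta^2\Bigr).$$
Take $R^2=d/\delta$ and $\delta=\min(\eta,1)^{2/7}$, letting $\delta\to0$ if $\eta=0$. ∎

### B.5 Proof of Theorem 4.3 (fast rate)

Group the sizes into ranges $(de^{-k-1},de^{-k}]$. This shows that the normalizing sum of the spread schedule is at most $2\sum_{k\ge0}(k+1)^{-2}<4$. Let $\Gamma(P)$ be the expected affine gain of one layer. By Lemma 2.1,
$$\Gamma(P)\ge\frac18\sum_{b=1}^{d-1}\frac{J_{d-b}(P)}{\log^2(ed/b)}.$$
Theorem 3.3 then gives, for $1\le a\le d-1$,
$$M_{d-a}(P)\le48\log^2(ed/a)\,\Gamma(P).\tag{B.2}$$
Moreover $\sum_\ell\mathbb E\Gamma(P_\ell)\le D_0$.

For the first bound, take $a=\lceil d/L\rceil$. By (4.1), Lemma 4.4 and (B.2),
$$W_2^2(P_\ell,\gamma)\le96\log^2(eL)\,\Gamma(P_\ell)+C(D_0+1)\Bigl(\frac1L+\frac{\log d}d\Bigr).$$
Average over $\ell<L$.

The first bound implies the second when $d>L^{1/21}$. When $d\le L^{1/21}$, use (B.2) with $a=1$, Lemma 4.5 and Jensen's inequality. The average is then at most
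$$Cd^2\log^2(ed)(D_0+1)L^{-1/7}\le C(D_0+1)L^{-1/22}.\qquad∎$$

## Appendix C. Proofs for Sections 5 and 6

> **Roadmap.** The exact rate is the chain rule. Its optimality follows by tracking small eigenvalues of a covariance matrix. Both slow inputs rest on one estimate: small past gains keep the next gain small.

### C.1 Proof of Theorem 5.1 (exact geometric rate)

By Lemma 2.1, conditionally on the earlier layers,
$$\mathbb E g_\ell=\sum_{a=1}^d\frac1{ah_d}\,aI_{d-a}(P_\ell)=\frac{D(P_\ell)}{h_d}.$$
Iterating gives the identity. Only exchangeability of the frame vectors was used, so random permutations also suffice. With a shortfall $\delta$, the recursion is $\mathbb ED(P_{\ell+1})\le(1-1/h_d)\mathbb ED(P_\ell)+\delta$, and the added terms sum to at most $h_d\delta$. ∎

### C.2 Proof of Theorem 5.2 (the logarithm is necessary)

On a centered Gaussian input, the two layer types coincide and are linear. Let $\Sigma$ be the covariance of $P_\ell$ in the current frame, with eigenvalues $\lambda_1\le\dots\le\lambda_d$. The next covariance is block diagonal. Its blocks are the passive block of $\Sigma$ and a correlation matrix. By induction, $\lambda_d\le d$.

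**Step 1: minors.** Express the frame in an eigenbasis of the covariance. The resulting matrix is Haar and independent of the past. Let $\kappa_\ell\in(0,1]$ be the smallest square of one of its minors. The joint law of the $\kappa_\ell$ depends on neither $s$ nor the rule for choosing active sets.

Let $\pi_k$ be the product of the $k$ largest eigenvalues. For $|S|=|S'|=k$, the Cauchy–Binet formula gives
$$\kappa_\ell\pi_k\le\det\Sigma_{S,S}\le\pi_k,\qquad|\det\Sigma_{S,S'}|\le\pi_k.$$
Conditional variances are ratios of principal minors. In a layer of size $a$, each therefore satisfies
$$\sigma_i^2\ge\kappa_\ell\,\pi_{m+1}/\pi_m=\kappa_\ell\lambda_a.$$
By Cramer's rule, each regression coefficient of an active coordinate on the passive ones is at most $1/\kappa_\ell$ in absolute value.

**Step 2: eigenvalues shrink by bounded factors.** By Step 1 and $\sigma_i^2\le d$, the inverse of the layer has norm at most $d^2/\kappa_\ell$. By the min–max principle, the layer multiplies each ordered eigenvalue by at least $\kappa_\ell^2/d^4$. At layer $\ell$ we thus have
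$$\lambda_a\ge s^{1/a}\prod_{j<\ell}\frac{\kappa_j^2}{d^4}\qquad\text{for every }a.$$

**Step 3: gains.** For any nonempty active set,
$$g_\ell=\frac12\sum_{i\text{ active}}(\Sigma_{ii}-1-\log\sigma_i^2)\le\frac{d^2}2+\frac a2\log\frac1{\kappa_\ell\lambda_a}\le\frac12\log\frac1s+R_\ell.$$
Here $R_\ell$ is finite and depends only on $d$ and $\kappa_0,\dots,\kappa_\ell$. Since $D_0=\frac12h_d\log(1/s)+O(d)$, the nonnegative ratio $D(P_L)/D_0$ is at least $1-L/h_d-o(1)$ in probability. Taking expectations proves the claim. ∎

### C.3 Proof of Theorem 6.1 (slow inputs)

For a subspace $V$, write $D_V(P)$ for the relative entropy of the marginal of $P$ on $V$ to the standard Gaussian.

**Step 1: small gains persist.** Let $f=dP_0/d\gamma$, and suppose that $\log f$ is $\lambda$-Lipschitz. The marginal density ratio $f_V$ is an average of translates of $f$, so $\log f_V$ is also $\lambda$-Lipschitz. Fix the frames. Since $D(P_\ell)\le D_0$,
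$$\mathrm{KL}(P_\ell\|P_0)=D(P_\ell)-\mathbb E\log f(X_\ell)\le\mathbb E[\log f(X_0)-\log f(X_\ell)]\le\lambda\,\mathbb E|X_\ell-X_0|.$$
Data processing gives $D_V(P_\ell)\le\mathrm{KL}(P_\ell\|P_0)+\mathbb E\log f_V(X_\ell)$. With Lemma 2.1(2), we obtain
$$D_V(P_\ell)\le D_V(P_0)+2\lambda\sum_{j<\ell}\sqrt{2g_j}.\tag{C.1}$$

**Step 2: the oscillating input.** In part 1, $\log f$ is $\lambda$-Lipschitz. For each of the first $L$ layers and each active direction, let $V$ be the span of that direction and the passive ones. These are finitely many proper subspaces, because every size is at least two. Almost surely, $e_1$ is at distance at least some $\delta>0$ from all of them.

Gaussian integration gives $|f_V-1|\le e^{-\delta^2\lambda^2/2}$. By the chain rule, $g_\ell$ is at most the sum of $D_V(P_\ell)$ over the subspaces of layer $\ell$. Hence
$$g_\ell\le d\Bigl(e^{-\delta^2\lambda^2/2}+2\lambda\sum_{j<\ell}\sqrt{2g_j}\Bigr).$$
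By induction, each $g_\ell$ decays faster than every power of $\lambda$. The loss $D_0$ tends to the average of $(1+\frac12\sin)\log(1+\frac12\sin)$ over a period, which is positive. Bounded convergence proves part 1.

**Step 3: the mixture.** This example uses the soft-covering phenomenon (Wyner, 1975). Put $N=\lfloor e^{3\lambda^2/8}\rfloor$ and let $d\ge N$ be a multiple of 8. Let $P_0$ be the uniform mixture of the Gaussians with means $\lambda e_1,\dots,\lambda e_N$ and identity covariance. Then $\log f$ is $\lambda$-Lipschitz and $D_0\le\lambda^2/2$. Testing against $\max_{k\le N}x_k$ gives
$$W_1(P_0,\gamma)\ge\lambda-\sqrt{2\log N}\ge0.13\lambda.$$

Let $V$ be a uniform subspace of dimension $5d/8$. The quantity $D_V(P_0)$ is a bounded continuous function of the Gram matrix of the projected means. As $d\to\infty$, that matrix tends to $b^2I_N$ in probability, where $b^2=5\lambda^2/8$. Thus
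$$\mathbb ED_V(P_0)\to\mathbb E[F\log F],\qquad F=\frac1N\sum_{k\le N}e^{bG_k-b^2/2},$$
with independent standard Gaussians $G_k$.

Take $p=1.1$, so that $x\log x-x+1\le C|x-1|^p$ for $x\ge0$. Independent centered variables satisfy $\mathbb E|\sum Z_k|^p\le2\sum\mathbb E|Z_k|^p$ (von Bahr and Esseen, 1965). Since $pb^2/2<3\lambda^2/8$,
$$\mathbb E[F\log F]\le CN^{1-p}e^{p(p-1)b^2/2}\le Ce^{-c\lambda^2}.$$
For each $\lambda$, fix $d$ large enough that $\mathbb ED_V(P_0)\le2Ce^{-c\lambda^2}$.

By Lemma 2.1, the expected gain of a half-split layer on any law $P$ is at most
$$\frac d2I_{d/2}(P)\le4\sum_{d/2\le m<5d/8}I_m(P)\le4\,\mathbb E_VD_V(P).$$
Combining this with (C.1) gives
$$\mathbb Eg_\ell\le8Ce^{-c\lambda^2}+8\lambda\sum_{j<\ell}\sqrt{2\mathbb Eg_j}.$$
By induction, each $\mathbb Eg_\ell$ with $\ell<L$ decays faster than every power of $\lambda$. Lemma 2.1(2) then gives $\mathbb EW_1(P_\ell,P_0)\to0$ for all $\ell\le L$. Since $\frac16\sqrt{D_0+1}\le0.12\lambda$ for large $\lambda$, part 2 follows. ∎
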